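# A three-halves law for stable Joint Basis Pursuit with many modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many samples Joint Basis Pursuit (JBP) needs for stable recovery when its restricted isometry dictionaries are chosen optimally. We consider $d$ modalities that share $s$ active atoms out of $N$, and dictionaries with isometry constant $\delta_k\le 1/2$, where $2\le d\le s\le k\le N$. Noise is adversarial and bounded in $\ell_2$. The error is the $\ell_2$ norm, over atoms, of the largest coefficient error among the modalities. The optimal number of samples per modality is then
$$\min\big\{N,\ \max\{k,\ s\min(d,\sqrt k)\}\big\}$$
up to logarithmic factors. For $d=k=s$ and $N=s^2$ this is $s^{3/2}$, whereas decoding each modality separately takes $O(s\log s)$ samples. The lower bound holds for all such dictionaries, for every choice of the tolerance in JBP, and for coefficient magnitudes that are arbitrarily close to equal. When $d>\sqrt k$ it is attained by hashing atoms into orthogonal subspaces.

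## I. Introduction

Sensors that observe one scene in several modalities produce signals with common causes. Tošić and Drewes [1] model this by giving each modality its own dictionary and its own coefficients, with only the support shared. They recover the coefficients by Joint Basis Pursuit, a convex program that charges each atom for its largest coefficient. For two modalities, intensity and depth, they bound the recovery error under the restricted isometry property (RIP). The same penalty is used for any number of signals in simultaneous variable selection [2] and simultaneous sparse approximation [3].

The bound in [1] contains a term that does not vanish with the noise. This term is proportional to a parameter $\gamma$, which measures the mismatch between coefficient magnitudes across modalities. The simulations in [1] suggest that the bound is conservative. The ideal improvement would be a bound with no $\gamma$ term, valid for any number of modalities, with about $s$ samples per modality. Ordinary basis pursuit, applied to each modality alone, has such a guarantee.

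This paper shows that no choice of RIP dictionaries gives JBP that guarantee, and finds how close JBP can come. For $d\le s$ modalities, RIP order $k\ge s$ and sufficiently many atoms, stability against adversarial noise costs a factor $\min(d,\sqrt k)$ over $s$, up to logarithms. We prove a lower bound valid for all dictionaries with the upper isometry bound. We then construct dictionaries that match it in a row-wise error norm. The lower bound concerns large $d$ and says nothing about $d=2$.

Section II explains what the existing arguments leave open, and Section III sets up the model. Section IV states the lower bound and Section V the constructions. Section VI relates them to earlier work, and Section VII combines them. The longer proofs are in the Appendix.

## II. Why don't existing bounds settle the question?

When the RIP order is a sufficiently large fixed multiple of $s$, Theorem 1 of [1] bounds the error by
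$$O(\epsilon+\gamma\sqrt s\,U).$$
Here $\epsilon$ is the noise level and $U$ bounds the coefficients. The number $1-\gamma$ is the smallest ratio between two coefficient magnitudes of the same active atom. A standard argument removes the second term if the RIP order is raised to a multiple of $sd$ (Theorem 2(a) below). For two modalities this costs a constant factor. For $d=s$ it asks for $s^2$ samples.

A failure of one random ensemble would not show that this cost is necessary, because the dictionaries in [1] are free to be learned. The following heuristic, which is not used in the proofs, suggests that structure helps. Split the atoms into $B$ groups that lie in mutually orthogonal subspaces, each of dimension about $k$. Within a group the coherence can be about $1/\sqrt k$, so a group can hold about $\sqrt k$ active atoms, whatever $d$ is. If the support is spread evenly, then $B\approx s/\sqrt k$ groups suffice. This gives $s\sqrt k$ samples.

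Two questions remain: whether this can be achieved for all supports at once, and whether some other structure does better.

## III. Multimodal model

Throughout, $2\le d\le s\le k\le N$ are integers, $[N]=\{1,\dots,N\}$, logarithms are natural, and $L=\log(2d)$. Constants in $O(\cdot)$ are absolute. Superscripts index modalities, and $[\mathbf P;\mathbf Q]$ denotes vertical stacking.

For $\mathbf H\in\mathbb R^{N\times d}$ with columns $\mathbf h^j$, put
$$\|\mathbf H\|_{\infty,p}=\Big(\sum_{i=1}^N\max_j|H_{ij}|^p\Big)^{1/p}.$$
We write $\mathbf H_{\mathcal T}$ for the restriction to the rows in $\mathcal T$. The isometry constant $\delta_k$ of a matrix $\boldsymbol\Phi$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf v\|_2^2\le\|\boldsymbol\Phi\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2$$
for all $k$-sparse $\mathbf v$.

Modality $j$ has a dictionary $\boldsymbol\Phi^j\in\mathbb R^{m\times N}$. The true coefficient matrix $\mathbf A^0\in\mathbb R^{N\times d}$ has columns $\mathbf a^{0,j}$ and row support $\mathcal T_0$, with $|\mathcal T_0|\le s$. The data satisfy
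$$\|\mathbf y^j-\boldsymbol\Phi^j\mathbf a^{0,j}\|_2\le\epsilon,\qquad j\in[d].\tag{1}$$
Joint Basis Pursuit is the program
$$\text{(JBP)}\qquad\min\|\mathbf A\|_{\infty,1}\quad\text{subject to}\quad\|\mathbf y^j-\boldsymbol\Phi^j\mathbf a^j\|_2\le\epsilon,\quad j\in[d].$$

For $d=2$ this is (OPT2) of [1] with equal parameters in the two modalities, after eliminating the activity variables $x_i=\max_j|A_{ij}|/U$. We omit the cap $|A_{ij}|\le U$, which [1] allows to be arbitrarily large. Our upper bounds hold with any cap that $\mathbf A^0$ satisfies, and our lower bound holds with any cap $U\ge s$.

Let $\mathbf A^*$ be a solution and let $\mathbf H=\mathbf A^*-\mathbf A^0$. We define three *noise gains* of the dictionaries:
$$G_1=\sup\frac{\|\mathbf H\|_{\infty,1}}{\sqrt{sd}\,\epsilon},\qquad G_2=\sup\frac{\|\mathbf H\|_{\infty,2}}{\sqrt d\,\epsilon},\qquad G_F=\sup\frac{\|\mathbf H\|_F}{\sqrt d\,\epsilon}.$$
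The suprema range over $\mathbf A^0$, $\epsilon>0$, data satisfying (1), and solutions $\mathbf A^*$.

Always $G_2\le G_F$. The norm $\|\cdot\|_{\infty,2}$ controls the Euclidean error of the activity variables. For $d=2$ it is within a factor $\sqrt2$ of the Frobenius norm used in [1]. As a benchmark, if $\delta_{2s}\le1/2$, then separate basis pursuit has error $O(\epsilon)$ in each column [4, Thm. 6.12]. Its Frobenius gain is therefore $O(1)$ with $m=O(s\log N)$.

Our upper bounds use only the following property of a solution.

**Lemma 1.** *Every solution of (JBP) satisfies $\|\boldsymbol\Phi^j\mathbf h^j\|_2\le2\epsilon$ for all $j$, and*
$$\|\mathbf H\|_{\infty,1}\le2\|\mathbf H_{\mathcal T_0}\|_{\infty,1}.\tag{2}$$

*Proof.* Both $\mathbf A^0$ and $\mathbf A^*$ are feasible, which gives the first claim. The second follows from
$$\|\mathbf A^0\|_{\infty,1}\ge\|\mathbf A^*\|_{\infty,1}\ge\|\mathbf A^0\|_{\infty,1}-\|\mathbf H_{\mathcal T_0}\|_{\infty,1}+\|\mathbf H_{\mathcal T_0^c}\|_{\infty,1}.\qquad∎$$

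## IV. A lower bound for Joint Basis Pursuit

Call a dictionary *$k$-bounded* if $\|\boldsymbol\Phi\mathbf v\|_2^2\le2\|\mathbf v\|_2^2$ for all $k$-sparse $\mathbf v$. Every dictionary with $\delta_k\le1$ has this property.

**Theorem 1.** *Let $\boldsymbol\Phi^1,\dots,\boldsymbol\Phi^d\in\mathbb R^{m\times N}$ be any $k$-bounded dictionaries with $m\le sd/(8192L)$. Put*
$$\rho=\max\Big\{4\sqrt{\frac mN},\ \frac{96\,mL}{s\sqrt k}\Big\}.\tag{3}$$
*For every $\gamma\in(0,1)$ there is a matrix $\mathbf A^0$ with at most $s$ nonzero rows and the following properties.*

1. *Each nonzero row has one entry of modulus $1$, and its other entries have modulus $1-\gamma$.*
2. *For every $\epsilon>0$ there are data satisfying (1) for which every solution of (JBP) obeys*
$$\|(\mathbf A^*-\mathbf A^0)_{\mathcal T_0}\|_{\infty,1}\ge\min\Big\{\frac{\gamma s}{8},\ \frac{\sqrt{sd}\,\epsilon}{16\rho}\Big\}.\tag{4}$$

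*In particular, $G_1$, $G_2$ and $G_F$ are all at least $1/(16\rho)$.*

Appendix A contains the proof. It shows that most atoms of a $k$-bounded dictionary are close to a combination of atoms with very small coefficients. JBP charges only once for a row, so all modalities can use such combinations at almost the price of one. Each modality then shrinks a different part of the support, and the savings add up.

By the Cauchy–Schwarz inequality, (4) gives a Euclidean error of at least $\gamma\sqrt s/8$ as soon as $\sqrt d\,\epsilon\ge2\rho\gamma\sqrt s$. When $\rho$ is small, an error with the shape of the $\gamma$ term in [1] is therefore caused by noise much smaller than that error.

Tuning does not help. The proof exhibits an exact representation of the data whose norm is too small, and (4) holds for every estimate whose $\ell_{\infty,1}$ norm is no larger. This includes JBP run with any nonnegative tolerances. It also includes $\ell_{\infty,1}$-penalized least squares with any positive multiplier.

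## V. Dictionary construction

We start from a standard fact. For every integer $\kappa\ge1$ there is a matrix $\boldsymbol\Psi_\kappa$ with $O(\kappa\log N)$ rows and $N$ unit columns $\boldsymbol\psi_i$ such that
$$\delta_\kappa\le\tfrac14,\qquad|\langle\boldsymbol\psi_i,\boldsymbol\psi_t\rangle|\le\mu:=\kappa^{-1/2}\quad(i\ne t).\tag{5}$$
For $\kappa\ge N$ take the identity. Otherwise a normalized random sign matrix works, by [4, Thm. 9.2] for the first property and by Hoeffding's inequality with a union bound for the second.

Set
$$D=\lceil5\log(2N)\rceil,\qquad n=\lceil16s\mu\rceil,\qquad B=128n.$$
Take the maps $\pi_1,\dots,\pi_D:[N]\to[B]$ provided by Lemma 3 in Appendix B. Each of them distributes the atoms among $B$ buckets. Let $\boldsymbol\Theta_g$ be the matrix with columns $\boldsymbol\theta_{g,i}=\mathbf e_{\pi_g(i)}\otimes\boldsymbol\psi_i$, so that different buckets occupy orthogonal subspaces. The *hashed dictionary* with parameter $\kappa$ is
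$$\boldsymbol\Theta=D^{-1/2}[\boldsymbol\Theta_1;\dots;\boldsymbol\Theta_D].\tag{6}$$

It has unit columns and $O((\kappa+s\sqrt\kappa)\log^2N)$ rows. The quantity $\|\boldsymbol\Theta_g\mathbf v\|_2^2$ is the sum of $\|\boldsymbol\Psi_\kappa\mathbf v'\|_2^2$ over the restrictions $\mathbf v'$ of $\mathbf v$ to the buckets. Hence every $\boldsymbol\Theta_g$, and also $\boldsymbol\Theta$, has $\delta_\kappa\le1/4$.

**Theorem 2.** *In each case below there is a dictionary with $m$ rows, unit columns and $\delta_k\le1/2$, used for all modalities. The stated error bound holds for all $\mathbf A^0$ with at most $s$ nonzero rows, all $\epsilon\ge0$, all data satisfying (1), and all solutions of (JBP).*

*(a) $m=O((k+sd)\log N)$, and $\|\mathbf H\|_F\le5\sqrt d\,\epsilon$.*

*(b) $m=O((k+s\sqrt k)\log^2N)$, and $\|\mathbf H\|_{\infty,2}\le10\sqrt d\,\epsilon$.*

*(c) For any given $\Lambda\ge1$, $m=O\big((k+s\log(es)+s\sqrt k/\Lambda)\log^2N\big)$, and $\|\mathbf H\|_{\infty,1}\le130\,\Lambda\sqrt{sd}\,\epsilon$.*

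Appendix B contains the proof. Part (a) is routine and is included to cover small $d$. The dictionaries in (b) and (c) do not depend on $d$.

## VI. Relation to prior art

Earlier work falls into three groups: analyses of the same penalty, lower bounds valid for all matrices, and the tools that our proofs adapt.

*Analyses of the $\ell_{\infty,1}$ penalty.* The penalty goes back to Turlach, Venables and Wright [2] and to Tropp [3]. Guarantees that require coherence $O(1/s)$ need order $s^2$ rows when $N\ge2m$, by the Welch bound.

The closest work is that of Negahban and Wainwright [5], who study support recovery under Gaussian noise. For Gaussian designs, Theorem 2 of their arXiv version gives a sufficient sample size of order $sd(d+\log N)$. For two tasks they find a sharp threshold, and show that the penalty can lose a constant factor to separate Lassos. Jalali, Ravikumar and Sanghavi [6] refine the two-task comparison. Kolar, Lafferty and Wasserman [7] find the penalty inferior to Group Lasso in the normal means model.

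It is thus known that this coupling can hurt for particular designs. Theorem 1 shows that, under adversarial noise, a polynomial loss occurs for every RIP design. Theorem 2(b) shows that the necessary loss stops growing at $d=\sqrt k$. We know of no earlier result of either kind.

*Lower bounds for all matrices.* With a common dictionary, sums of row norms cannot beat $\ell_1$ minimization in uniform recovery [8], [9]. For $\ell_{2,1}$ minimization, Ayaz, Dirksen and Rauhut [10, Thm. 2.4] prove a bound of order $s\log(N/s)+sd$ on the total number of measurements. These bounds are nearly linear in $s$ per modality. Chandar [11] and Nelson and Nguyen [12] show that RIP conflicts with binary entries and with sparse columns, respectively. Theorem 1 is related in spirit, but assumes nothing about the entries.

*Tools.* The reweighting step in Lemma 2 is a regularized form of the coherence-reducing reweighting of Cohen et al. [13, Lemma 1]. We give a short proof of the form needed here. Using an upper isometry bound to truncate a frame expansion is an idea of Lyubarskii and Vershynin [14].

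The bucket estimate in Lemma 4 follows the Count-Min sketch [15], and Lemma 3 is the usual union bound for random expanders. Expanders were used for $\ell_1$ recovery in [16] and for block-sparse recovery in [17]. Combining hashing or expanders with inner matrices is also established practice [18], [19]. Our contribution on this side is the analysis that gives $\ell_{\infty,1}$ stability together with RIP at the size $s\sqrt k$.

## VII. Optimal number of samples

### A. Bounded noise gain

**Corollary 1.** *Fix $K\ge10$. Let $m_K$ be the least $m$ for which some dictionaries $\boldsymbol\Phi^1,\dots,\boldsymbol\Phi^d$ with $\delta_k\le1/2$ have $G_2\le K$. Put*
$$m_0=\min\big\{N,\ \max\{k,\ s\min(d,\sqrt k)\}\big\}.$$
*Then*
$$\frac{m_0}{8192\,K^2L}\le m_K\le O(m_0\log^2N).$$
*If $d\le\sqrt k$, the same holds with $G_F$ in place of $G_2$.*

*Proof.* The lower isometry bound forces $m\ge k$. By Theorem 1, either $m>sd/(8192L)$ or $\rho\ge1/(16K)$. In the second case, (3) gives $m\ge N/(4096K^2)$ or $m\ge s\sqrt k/(1536KL)$. Together these prove the lower bound.

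For the upper bound, use the identity matrix if $m_0=N$. Otherwise use Theorem 2(a) when $d\le\sqrt k$, and Theorem 2(b) when $d>\sqrt k$. ∎

One common dictionary attains the bound, so different dictionaries for different modalities save at most logarithmic factors.

The corollary also shows that a stronger isometry property can harm JBP. Take $d=s$, $N=s^2$ and $m=\lceil Cs^{3/2}\log^2s\rceil$, with $C$ a large constant. By Theorem 2(b), some dictionary of this size has $\delta_s\le1/2$ and $G_2\le10$. Dictionaries of the same size with $\delta_{\lceil s^{3/2}\rceil}\le1/2$ also exist, by (5). For large $s$, Theorem 1 shows that every one of them has $G_2=\Omega(s^{1/4}/\log^3s)$.

### B. Fewer samples

Below the threshold, the best gain in the norm of JBP itself is also determined up to logarithms.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Suppose that $N\ge sk$ and $Ck\log^3N\le m\le sd/(8192L)$. Then, over dictionaries with $m$ rows and $\delta_k\le1/2$,*
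$$\frac{s\sqrt k}{1536\,mL}\le\inf G_1\le O\Big(1+\frac{s\sqrt k\,\log^2N}{m}\Big).$$

*Proof.* Since $m\ge s$ and $N\ge sk$, the second term in (3) is the larger one. Theorem 1 then gives the lower bound. For the upper bound, apply Theorem 2(c) with $\Lambda=1+C's\sqrt k\log^2N/m$ for a large constant $C'$, and pad the dictionary with zero rows. ∎

At $\Lambda=\sqrt k$ and $\epsilon=0$, Theorem 2(c) gives exact recovery from $O(k\log^3N)$ samples, as the expander literature would suggest. The obstruction in Theorem 1 is therefore invisible in noiseless recovery.

## VIII. Conclusion

We have found the cost of removing the $\gamma$ term from the JBP error bound when there are many modalities. For RIP dictionaries, adversarial noise and the $\ell_{\infty,2}$ error, Corollary 1 gives the optimal number of samples up to logarithmic factors. For $d=k=s$ and $N=s^2$ it is $s^{3/2}$. No learning procedure that returns RIP dictionaries can improve on this worst-case bound.

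Apart from the logarithms, one gap remains. For $d>\sqrt k$ the lower bound applies to the Frobenius error, but we have matched it only in the row-wise norms. Whether a bounded $G_F$ in this range needs about $s\sqrt k$ samples or about $sd$ is left open.

## Appendix

### A. Proof of Theorem 1

We begin with a lemma about a single dictionary.

**Lemma 2.** *Let $\boldsymbol\Phi\in\mathbb R^{m\times N}$ be $k$-bounded, with columns $\boldsymbol\phi_t$, and let $\rho\ge4\sqrt{m/N}$. There are a set $\mathcal J\subseteq[N]$ with $|\mathcal J|\ge3N/4$ and vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^N$, with $\mathbf v_t=\mathbf 0$ for $t\notin\mathcal J$, such that*
$$\|\boldsymbol\phi_t-\boldsymbol\Phi\mathbf v_t\|_2\le\rho\qquad(t\in\mathcal J),\tag{7}$$
$$\|\mathbf v_t\|_\infty\le\tau:=\frac{6m}{\rho N\sqrt k}\qquad(t\in[N]),\tag{8}$$
$$\sum_{t=1}^Nv_t(i)^2\le\frac{8m}N\qquad(i\in[N]).\tag{9}$$

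*Proof.* Put $\lambda=\rho^2N/(8m)$, so that $\lambda\ge2$. On $(-\infty,0]^N$ consider
$$F(\mathbf u)=\log\det\Big(\lambda\mathbf I+\sum_ie^{u_i}\boldsymbol\phi_i\boldsymbol\phi_i^{\mathsf T}\Big)-\frac{8m}N\sum_iu_i.$$
The first term is at least $m\log\lambda$. Hence $F$ is coercive and has a minimizer $\mathbf u$. Define
$$\boldsymbol\Omega=\operatorname{diag}(e^{u_i/2}),\qquad\tilde{\boldsymbol\Phi}=\boldsymbol\Phi\boldsymbol\Omega,\qquad\mathbf Q=(\lambda\mathbf I+\tilde{\boldsymbol\Phi}\tilde{\boldsymbol\Phi}^{\mathsf T})^{-1}\tilde{\boldsymbol\Phi},\qquad\mathbf P=\tilde{\boldsymbol\Phi}^{\mathsf T}\mathbf Q.$$
The diagonal entries of $\boldsymbol\Omega$ lie in $(0,1]$, so $\tilde{\boldsymbol\Phi}$ is $k$-bounded. Moreover $\mathbf 0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{tr}\mathbf P\le m$.

We have $\partial F/\partial u_i=P_{ii}-8m/N$. Optimality gives $P_{ii}\le8m/N$ for every $i$, with equality when $u_i<0$. By the trace bound, at most $N/8$ indices have $u_i<0$. Also,
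$$\sum_tP_{it}^2=(\mathbf P^2)_{ii}\le P_{ii}\le8m/N.\tag{10}$$

Summing over the singular values $\varsigma$ of $\tilde{\boldsymbol\Phi}$,
$$\|\mathbf Q\|_F^2=\sum_\varsigma\frac{\varsigma^2}{(\lambda+\varsigma^2)^2}\le\frac m{4\lambda}.$$
So at most $N/8$ columns $\mathbf q_t$ have $\|\mathbf q_t\|_2^2>2m/(\lambda N)$. Let $\mathcal J$ consist of the indices with $u_t=0$ and $\|\mathbf q_t\|_2^2\le2m/(\lambda N)$. Then $|\mathcal J|\ge3N/4$.

Fix $t\in\mathcal J$, and let $\mathbf p_t=\tilde{\boldsymbol\Phi}^{\mathsf T}\mathbf q_t$ be column $t$ of $\mathbf P$. Since $u_t=0$, the definition of $\mathbf Q$ gives
$$\boldsymbol\phi_t=\lambda\mathbf q_t+\tilde{\boldsymbol\Phi}\mathbf p_t.$$
Write $\mathbf p_t=\mathbf p_t'+\mathbf p_t''$, where $\mathbf p_t'$ keeps the $k$ entries of largest modulus. Any $k$ columns of $\tilde{\boldsymbol\Phi}$ form a matrix of operator norm at most $\sqrt2$. Therefore
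$$\|\mathbf p_t'\|_2\le\sqrt2\,\|\mathbf q_t\|_2,\qquad\|\tilde{\boldsymbol\Phi}\mathbf p_t'\|_2\le2\|\mathbf q_t\|_2,\qquad\|\mathbf p_t''\|_\infty\le\sqrt{2/k}\,\|\mathbf q_t\|_2.$$

Set $\mathbf v_t=\boldsymbol\Omega\mathbf p_t''$. Then
$$\|\boldsymbol\phi_t-\boldsymbol\Phi\mathbf v_t\|_2\le(\lambda+2)\|\mathbf q_t\|_2\le2\lambda\sqrt{\frac{2m}{\lambda N}}=\rho,$$
and
$$\|\mathbf v_t\|_\infty\le\sqrt{\frac{4m}{k\lambda N}}=\frac{\sqrt{32}\,m}{\rho N\sqrt k}\le\tau.$$
Finally, $|v_t(i)|\le|P_{it}|$, so (10) implies (9). ∎

*Proof of Theorem 1.* Apply Lemma 2 to each $\boldsymbol\Phi^j$, obtaining $\mathcal J^j$ and vectors $\mathbf v_t^j$. Put $r=\lfloor s/d\rfloor$, so that $s/2\le rd\le s$. Choose disjoint $r$-element sets $\mathcal R^1,\dots,\mathcal R^d\subseteq[N]$ uniformly at random. Independently choose uniform signs $\sigma_1,\dots,\sigma_N$. Define
$$\mathbf z^j=\sum_{t\in\mathcal R^j\cap\mathcal J^j}\sigma_t\mathbf e_t,\qquad\mathbf v^j=\sum_{t\in\mathcal R^j}\sigma_t\mathbf v_t^j.$$

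*Step 1: the saving on the support.* Conditionally on the sets, (7) gives
$$\mathbb E_\sigma\|\boldsymbol\Phi^j(\mathbf z^j-\mathbf v^j)\|_2^2\le r\rho^2.$$
Call modality $j$ *retained* if
$$\|\boldsymbol\Phi^j(\mathbf z^j-\mathbf v^j)\|_2\le2\rho\sqrt r.\tag{11}$$
By Markov's inequality, this event has conditional probability at least $3/4$.

Let $\mathbf Z$ and $\mathbf V$ have columns $\mathbf z^j$ and $\mathbf v^j$ for retained $j$, and zero columns otherwise. Each row of $\mathbf Z$ has at most one nonzero entry, and $\mathbb E|\mathcal R^j\cap\mathcal J^j|\ge3r/4$. Hence
$$\mathbb E\|\mathbf Z\|_{\infty,1}\ge\frac9{16}\,rd\ge\frac{9s}{32}.\tag{12}$$

*Step 2: the shared cost.* Fix $i$ and $j$, let $0<\xi\le1/\tau$, and put $\nu=8rm/N^2$. By Maclaurin's inequality, the average product of $r$ out of $N$ nonnegative numbers is at most the $r$th power of their mean. Using also (8), (9) and $\cosh x\le1+x^2$ for $|x|\le1$, we obtain
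$$\mathbb Ee^{\pm\xi v^j(i)}=\mathbb E\prod_{t\in\mathcal R^j}\cosh\big(\xi v_t^j(i)\big)\le\Big(\frac1N\sum_t\cosh\big(\xi v_t^j(i)\big)\Big)^r\le e^{\xi^2\nu}.$$
Sum over $j$ and both signs, and apply Jensen's inequality. This gives
$$\mathbb E\max_j|v^j(i)|\le L/\xi+\xi\nu.$$
With $\xi=\min\{1/\tau,\sqrt{L/\nu}\}$, the right side is at most $2\sqrt{\nu L}+\tau L$. Summing over $i$,
$$\mathbb E\|\mathbf V\|_{\infty,1}\le2\sqrt{8rmL}+\frac{6mL}{\rho\sqrt k}\le\frac s{16}+\frac s{16}.\tag{13}$$
The last step uses $r\le s/d$, the hypothesis on $m$, and (3).

By (12) and (13), we can fix an outcome for which
$$\|\mathbf Z\|_{\infty,1}-\|\mathbf V\|_{\infty,1}\ge s/8.\tag{14}$$

*Step 3: the signal and the data.* For $t\in\mathcal R^j$, set $A^0_{tj}=\sigma_t$ and set the other entries of row $t$ to $1-\gamma$. All rows outside $\mathcal T_0=\bigcup_j\mathcal R^j$ are zero. Given $\epsilon>0$, define
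$$\alpha=\min\Big\{\gamma,\ \frac\epsilon{2\rho}\sqrt{\frac ds}\Big\},\qquad\bar{\mathbf A}=\mathbf A^0-\alpha\mathbf Z+\alpha\mathbf V,\qquad\mathbf y^j=\boldsymbol\Phi^j\bar{\mathbf a}^j.$$
By (11), the noise in each modality has norm at most $2\alpha\rho\sqrt r\le\epsilon$. Thus (1) holds.

Since $\alpha\le\gamma$, subtracting $\alpha\mathbf Z$ lowers the largest modulus in each affected row from $1$ to exactly $1-\alpha$. The triangle inequality and (14) give
$$\|\bar{\mathbf A}\|_{\infty,1}\le\|\mathbf A^0\|_{\infty,1}-\alpha\|\mathbf Z\|_{\infty,1}+\alpha\|\mathbf V\|_{\infty,1}\le\|\mathbf A^0\|_{\infty,1}-\frac{\alpha s}8.$$
The matrix $\bar{\mathbf A}$ fits the data exactly, and its entries have modulus at most $s$. Every solution therefore has $\|\mathbf A^*\|_{\infty,1}\le\|\bar{\mathbf A}\|_{\infty,1}$. It follows that
$$\|(\mathbf A^*-\mathbf A^0)_{\mathcal T_0}\|_{\infty,1}\ge\|\mathbf A^0\|_{\infty,1}-\|\mathbf A^*\|_{\infty,1}\ge\frac{\alpha s}8,$$
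which is (4).

For the gains, take $\epsilon$ small enough that the second term in (4) is the minimum. Then use $\|\mathbf H_{\mathcal T_0}\|_{\infty,1}\le\sqrt s\,\|\mathbf H\|_{\infty,2}$. ∎

### B. Proof of Theorem 2

Given maps $\pi_g:[N]\to[B]$ and a nonnegative vector $\mathbf w\in\mathbb R^N$, let
$$W_{g,i}=\sum_{t:\,\pi_g(t)=\pi_g(i)}w_t$$
be the mass of the bucket that contains $i$. Let $M_i$ be the $\lceil D/2\rceil$-th largest of $W_{1,i},\dots,W_{D,i}$. Each of the inequalities $W_{g,i}\ge M_i$ and $W_{g,i}\le M_i$ holds for at least $D/2$ values of $g$.

**Lemma 3.** *With $D$, $n$ and $B$ as in Section V, there are maps $\pi_1,\dots,\pi_D$ with the following property. For every $\mathbf w\ge0$ and every $q\in[N]$, the $q$-th largest of $M_1,\dots,M_N$ is at most*
$$\Big(\frac8q+\frac1n\Big)\|\mathbf w\|_1.$$

*Proof.* Choose all values $\pi_g(i)$ independently and uniformly. For an integer $1\le u\le n$, consider the following bad event. There are $u$-element sets $\mathcal B_1,\dots,\mathcal B_D\subseteq[B]$ and $4u$ indices $i$, each satisfying $\pi_g(i)\in\mathcal B_g$ for at least $D/2$ values of $g$. The probability of this event is at most
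$$N^{4u}\Big(\frac{eB}u\Big)^{uD}\Big(2^D\Big(\frac uB\Big)^{D/2}\Big)^{4u}=\Big(N^4\Big(\frac{16eu}B\Big)^D\Big)^u\le(N^4e^{-D})^u\le32^{-u}.$$
Here we used $16eu/B\le e/8<1/e$. These probabilities sum to less than one, so some choice of maps avoids all the bad events.

Fix such maps and a vector $\mathbf w\ge0$, and put $\ell=\|\mathbf w\|_1$. For each $g$, at most $u$ buckets have mass greater than $\ell/u$. Consequently fewer than $4u$ indices have $M_i>\ell/u$. For $q\ge4$, take $u=\min\{\lfloor q/4\rfloor,n\}$ and use $\lfloor q/4\rfloor\ge q/8$. For $q<4$, use $M_i\le\ell$. ∎

**Lemma 4.** *Let $\boldsymbol\Theta$ be the hashed dictionary (6), and let $\mathbf H$ satisfy (2) with $|\mathcal T_0|\le s$.*

*(i) If $\kappa\ge88^2s$, then $\|\mathbf H\|_{\infty,2}\le5\|\boldsymbol\Theta\mathbf H\|_F$.*

*(ii) If $\sqrt\kappa\ge128\log(es)$, then $\|\mathbf H\|_{\infty,1}\le20\sqrt s\,\|\boldsymbol\Theta\mathbf H\|_F$.*

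*Proof.* Put $w_i=\max_j|H_{ij}|$, and let $j(i)$ attain this maximum. We may assume that $\ell=\|\mathbf w\|_1>0$. Define
$$\zeta_{g,i}=\langle\boldsymbol\theta_{g,i},\boldsymbol\Theta_g\mathbf h^{j(i)}\rangle=H_{i,j(i)}+\sum_{t\ne i:\ \pi_g(t)=\pi_g(i)}\langle\boldsymbol\psi_i,\boldsymbol\psi_t\rangle H_{t,j(i)}.$$
By (5), $|\zeta_{g,i}|\ge w_i-\mu W_{g,i}$. In particular,
$$|\zeta_{g,i}|\ge(w_i-\mu M_i)_+\quad\text{whenever }W_{g,i}\le M_i.\tag{15}$$
For each $i$, this applies to at least $D/2$ values of $g$. We will also use
$$\frac\mu n\le\frac1{16s},\qquad\frac1D\sum_g\|\boldsymbol\Theta_g\mathbf H\|_F^2=\|\boldsymbol\Theta\mathbf H\|_F^2.$$

*(i)* Let $\mathcal S$ index the $s$ largest entries of $\mathbf w$. By (2), $\ell\le2\|\mathbf w_{\mathcal S}\|_1\le2\sqrt s\,\|\mathbf w_{\mathcal S}\|_2$. Lemma 3 and the bound $8(\sum_qq^{-2})^{1/2}<11$ give
$$\mu\Big(\sum_{i\in\mathcal S}M_i^2\Big)^{1/2}\le\mu\ell\Big(11+\frac{\sqrt s}n\Big)\le\frac\ell{4\sqrt s}\le\frac12\|\mathbf w_{\mathcal S}\|_2.\tag{16}$$
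The columns of $\boldsymbol\Theta_g$ indexed by $\mathcal S$ form a matrix of squared operator norm at most $5/4$. Hence $\sum_{i\in\mathcal S}\zeta_{g,i}^2\le\frac54\|\boldsymbol\Theta_g\mathbf H\|_F^2$. By (15),
$$\sum_{i\in\mathcal S}(w_i-\mu M_i)_+^2\le\frac2D\sum_g\sum_{i\in\mathcal S}\zeta_{g,i}^2\le\frac52\|\boldsymbol\Theta\mathbf H\|_F^2.$$
Together with (16), this yields $\|\mathbf w_{\mathcal S}\|_2\le\sqrt{10}\,\|\boldsymbol\Theta\mathbf H\|_F$. Outside $\mathcal S$,
$$\|\mathbf w_{\mathcal S^c}\|_2^2\le\|\mathbf w_{\mathcal S^c}\|_\infty\|\mathbf w_{\mathcal S^c}\|_1\le\frac{\|\mathbf w_{\mathcal S}\|_1^2}s\le\|\mathbf w_{\mathcal S}\|_2^2.$$
Thus $\|\mathbf w\|_2\le\sqrt{20}\,\|\boldsymbol\Theta\mathbf H\|_F$, which proves (i).

*(ii)* Now let $\mathcal S=\{i\in\mathcal T_0:w_i\ge\ell/(4s)\}$. By (2), $\|\mathbf w_{\mathcal S}\|_1\ge\ell/4$. Lemma 3 gives
$$\mu\sum_{i\in\mathcal S}M_i\le\mu\ell\Big(8\log(es)+\frac sn\Big)\le\frac\ell8.\tag{17}$$
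Put $\mathcal S_g=\{i\in\mathcal S:W_{g,i}\le M_i\}$. From (15) and (17),
$$\frac\ell8\le\sum_{i\in\mathcal S}(w_i-\mu M_i)\le\frac2D\sum_g\sum_{i\in\mathcal S_g}|\zeta_{g,i}|.\tag{18}$$

Let $\mathbf Z_g\in\mathbb R^{N\times d}$ have the entry $\operatorname{sign}\zeta_{g,i}$ at position $(i,j(i))$ for $i\in\mathcal S_g$, and zeros elsewhere. The inner sum in (18) equals the Frobenius inner product $\langle\boldsymbol\Theta_g\mathbf Z_g,\boldsymbol\Theta_g\mathbf H\rangle$.

For $i\in\mathcal S_g$, the bucket of $i$ has mass at most $M_i$. It therefore contains at most $4sM_i/\ell$ elements of $\mathcal S$. Expanding the square and using (5) and (17),
$$\|\boldsymbol\Theta_g\mathbf Z_g\|_F^2\le\sum_{i\in\mathcal S_g}\Big(1+\frac{4s\mu M_i}\ell\Big)\le\frac{3s}2.$$
The Cauchy–Schwarz inequality applied to (18) now gives $\ell/8\le\sqrt{6s}\,\|\boldsymbol\Theta\mathbf H\|_F$. Since $8\sqrt6<20$, this proves (ii). ∎

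*Proof of Theorem 2.* Lemma 1 applies in all three cases.

*(a)* Take $\boldsymbol\Phi=\boldsymbol\Psi_\kappa$ with $\kappa=\max\{k,100sd\}$. Split a vector $\mathbf h$ into blocks $\mathbf h_0,\mathbf h_1,\dots$ of $\kappa$ entries, in order of decreasing modulus. Then $\sum_{l\ge1}\|\mathbf h_l\|_2\le\|\mathbf h\|_1/\sqrt\kappa$. Applying (5) to each block gives
$$\|\mathbf h\|_2\le\frac2{\sqrt3}\|\boldsymbol\Phi\mathbf h\|_2+\Big(1+\sqrt{\frac53}\Big)\frac{\|\mathbf h\|_1}{\sqrt\kappa}.$$
By (2), every column of the error satisfies $\|\mathbf h^j\|_1\le\|\mathbf H\|_{\infty,1}\le2\sqrt s\,\|\mathbf H\|_F$. Therefore
$$\|\mathbf H\|_F\le\sqrt d\,\Big(\frac52\epsilon+5\sqrt{\frac s\kappa}\,\|\mathbf H\|_F\Big)\le\frac52\sqrt d\,\epsilon+\frac12\|\mathbf H\|_F,$$
which proves (a).

*(b)* Take $\boldsymbol\Phi=\boldsymbol\Theta$ with $\kappa=88^2k$. Section V gives the number of rows and the isometry constant. Since $\|\boldsymbol\Theta\mathbf H\|_F\le2\sqrt d\,\epsilon$, Lemma 4(i) gives the error bound.

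*(c)* Build $\boldsymbol\Theta$ with
$$\kappa=\big\lceil\max\{k/\Lambda^2,\ 128^2\log^2(es)\}\big\rceil.$$
Put $\beta=1/(10\Lambda^2)$ and
$$\boldsymbol\Phi=[\sqrt{1-\beta}\,\boldsymbol\Psi_k;\ \sqrt\beta\,\boldsymbol\Theta].$$
This matrix has unit columns. It has the stated number of rows, because $\kappa=O(k)$ and $\sqrt\kappa=O(\sqrt k/\Lambda+\log(es))$.

A $k$-sparse vector $\mathbf v$ splits into at most $\lceil k/\kappa\rceil\le2\Lambda^2$ disjointly supported $\kappa$-sparse pieces. So $\|\boldsymbol\Theta\mathbf v\|_2^2\le\frac52\Lambda^2\|\mathbf v\|_2^2$, and
$$\frac9{10}\cdot\frac34\,\|\mathbf v\|_2^2\le\|\boldsymbol\Phi\mathbf v\|_2^2\le\Big(\frac54+\frac14\Big)\|\mathbf v\|_2^2.$$
Hence $\delta_k\le1/2$. Finally,
$$\|\boldsymbol\Theta\mathbf H\|_F\le\beta^{-1/2}\|\boldsymbol\Phi\mathbf H\|_F\le2\sqrt{10}\,\Lambda\sqrt d\,\epsilon.$$
Lemma 4(ii) and $40\sqrt{10}<130$ give the error bound. ∎
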